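# How Little Can MOTS Explore? The Worst-Case Regret of Clipped Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MOTS algorithm attains the minimax regret $O(\sqrt{KT})$ in $K$-armed bandits by inflating the variance of a Gaussian posterior sample and clipping the sample at a confidence bound. We ask exactly which sampling distributions and clipping thresholds attain this rate. Under a monotonicity and a moment condition, we determine, up to a constant factor, the worst-case Gaussian regret of every algorithm that adds independent perturbations to the empirical means. It follows that clipped Thompson sampling is minimax optimal if and only if two conditions hold. The sampling tail must dominate a multiple of the *square* of the Gaussian tail. The squared clipping width after $n$ pulls, in standard errors, must lie between $\log r-O(1)$ and $O(r)$, where $r=T/(Kn)\ge1$. In particular, variance inflation is unnecessary: the posterior variance can be halved, and the clipping constant lowered from $4$ to $1$. Neither can be reduced further, and we find the exact order of the regret beyond both limits. We also show that MOTS without inflation is both minimax and asymptotically optimal.

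## 1 Introduction

In a multi-armed bandit problem, an agent chooses an arm $A_t\in[K]$ at each step $t=1,\dots,T$. Arm $i$ returns independent 1-subGaussian rewards from a fixed distribution with unknown mean $\mu_i$. The regret is
$$R_\mu(T)=T\max_i\mu_i-\mathbb E\sum_{t=1}^T\mu_{A_t}.$$
An algorithm is *minimax optimal* if its worst-case regret is $O(\sqrt{KT})$. It is *asymptotically optimal* if it matches the Gaussian lower bound of Lai and Robbins (1985) on each fixed instance.

Thompson sampling (TS) with Gaussian posteriors misses the minimax rate by a factor $\sqrt{\log K}$ (Agrawal and Goyal, 2017). Jin et al. (2021) removed this factor with MOTS. For an arm with $n$ pulls and average reward $\hat\mu$, MOTS samples from $\mathcal N(\hat\mu,1/(\rho n))$ and clips the sample at $\hat\mu+\sqrt{(\alpha/n)\log^+(T/(Kn))}$. Their minimax theorem requires $\rho\in(1/2,1)$ and $\alpha\ge4$. They show that their regret decomposition fails at $\rho=1$, and avoid this obstacle in MOTS-$\mathcal J$ by using a two-sided Rayleigh distribution.

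These are all sufficient conditions. They leave a natural question: *which pairs of a sampling distribution and a clipping threshold are minimax optimal, and what regret do the other pairs incur?*

**Main Contributions.**

- Theorem 1 gives the worst-case regret of a general perturbed index algorithm up to constants, for all $K\ge2$ and $T\ge2K$. The formula involves only the upper tails of the perturbations.
- Theorem 2 gives necessary and sufficient conditions for clipped TS to be minimax optimal. The lightest admissible tail is that of the *smaller of two independent posterior samples*.
- Theorem 3 gives the order of the regret of MOTS for all $\rho,\alpha>0$, including logarithmic factors.
- Theorem 4 shows that a clipped Gaussian can be minimax and asymptotically optimal at once, which answers the closing question of Jin et al. (2021).

Table 1 compares the resulting ranges with earlier ones.

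**Table 1.** Parameters for which each algorithm is minimax optimal.

| Algorithm | Previously known to suffice | Necessary and sufficient |
|---|---|---|
| MOTS | $\frac12<\rho<1$, $\alpha\ge4$ | $\rho\le2$, $\alpha\ge1$ |
| MOTS-$\mathcal J$ | $\alpha\ge2$ (Gaussian rewards) | $\alpha\ge1$ (also for subGaussian rewards) |
| MOSS | $\alpha\ge2$ | $\alpha\ge1$ |
| $\epsilon$-TS (Gaussian rewards) | $\epsilon=1/K$ | $\epsilon\asymp1/K$ |

**Notations.** Throughout, $K\ge2$, $T\ge2K$ and $N=T/K$. We order the arms so that $\mu_1\ge\mu_2\ge\cdots$, and put $\Delta_i=\mu_1-\mu_i$. Arm $i$ has $T_i(t)$ pulls after step $t$, and its first $s$ rewards have average $\hat\mu_{is}$. We write $\log^+=\max\{0,\log\}$, and $\asymp$ for equality up to constant factors. The standard Gaussian tail $\bar\Phi$ satisfies
$$c\,e^{-w^2/2}/(1+w)\le\bar\Phi(w)\le e^{-w^2/2}/(1+w)\qquad(w\ge0),$$
and $e^{w^2/2}\bar\Phi(w)$ is decreasing.

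We let $R_{\mathcal S}$ be the worst-case regret over 1-subGaussian instances with means in $[0,1]$. We let $R_{\mathcal G}\le R_{\mathcal S}$ be the worst case over Gaussian instances with means and variances in $[0,1]$.

## 2 Related Work

MOSS (Audibert and Bubeck, 2009) was the first minimax optimal index policy. Later analyses reduced its exploration constant from $4$ to $2$; see Ménard and Garivier (2017), Lattimore (2018), and Lattimore and Szepesvári (2020, Chapter 9). After MOTS, the algorithms ExpTS$^+$ (Jin et al., 2022) and $\epsilon$-TS (Jin et al., 2023) achieved both kinds of optimality by replacing most samples with empirical means. Each of these results concerns a particular design.

Randomized allocation indices go back to Bather (1980). The closest general analysis is that of Kim and Tewari (2019). For unclipped sub-Weibull perturbations they prove upper and lower bounds of order $\sqrt{KT}(\log K)^{1/p}$, and their upper bound needs tails at least as heavy as the Gaussian one. Baudry et al. (2023) give general sufficient conditions for logarithmic regret. Gore and Kalyanakrishnan (2026) study the limits of indices that use only an arm's own history. Too little exploration is known to cause polynomial regret on fixed instances (Salomon et al., 2013; Fan and Glynn, 2021). We know of no earlier necessary and sufficient condition for the rate $\sqrt{KT}$ within such a family.

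Our proofs build on three earlier ideas. Lemma 1 is a conditional form of the main lemma of Agrawal and Goyal (2017), and our lower bound for over-exploration uses their noiseless instance. Jin et al. (2022) first overcame the difficulty at $\rho=1$ for unclipped TS, by discarding the event that the best arm is severely underestimated. Finally, we use classical peeling with exponential martingales. The new ingredients are a sharp tail bound (Lemma 3), its application to the two best arms together, and a matching lower bound for under-exploration.

## 3 Thompson Sampling with General Perturbations

### 3.1 The general strategy

Let $W_1,W_2,\dots$ be real random variables, whose laws may depend on $K$ and $T$. Write $Q_n(z)=\mathbb P(W_n\ge z)$.

> **Algorithm 1.** Pull every arm once. Then, for $t=K+1,\dots,T$:
> 1. For each arm $i$, with $n=T_i(t-1)$, draw a fresh independent copy $W$ of $W_n$ and set $\theta_i(t)=\hat\mu_{in}+W/\sqrt n$.
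> 2. Pull an arm that maximizes $\theta_i(t)$, breaking ties arbitrarily.

**Assumption 1.** For some $M\ge1$:

- (a) For each $z>0$, $Q_n(z)$ is nonincreasing in $n$.
- (b) Either $W_n\ge0$ for all $n$, or $Q_n(0)\ge1/M$ and $\mathbb EW_n^4\le M$ for all $n$.

In both cases of (b), $1/Q_s(y)-1\le M\min\{1,M/y^4\}$ for $y\le0$. Hence, for $x>0$,
$$\sum_{s\ge1}\Big(\frac1{Q_s(-x\sqrt s)}-1\Big)\le\frac{2M^{3/2}}{x^2}.\tag{1}$$

### 3.2 Clipped Thompson sampling

Fix a random variable $Z$ with tail $Q(z)=\mathbb P(Z\ge z)$, and a nondecreasing function $g:(0,\infty)\to[0,\infty)$. Neither depends on $K$ or $T$. *Clipped TS* is Algorithm 1 with
$$W_n=\min\{Z,\,g(N/n)\},\qquad\text{so that}\qquad Q_n(z)=Q(z)\,\mathbf 1\{z\le g(N/n)\}.$$
We assume either that $Z$ takes values in $[0,\infty]$, or that $Q(0)>0$ and $\mathbb EZ^4<\infty$. Then Assumption 1 holds with $M$ depending only on $Z$.

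With $g=\sqrt{\alpha\log^+}$, the choice $Z\sim\mathcal N(0,1/\rho)$ is MOTS. The symmetric law with $Q(z)=\frac12e^{-z^2/2}$ for $z\ge0$ is MOTS-$\mathcal J$, and $Z\equiv\infty$ is MOSS.

## 4 Theoretical Analysis

### 4.1 Regret of the general strategy

Define the costs of over-exploration and under-exploration by
$$\mathsf{Ov}=K\sup\big\{z\sqrt n:\ z^2\le n\le T/K,\ \ TQ_n(z)\ge n\big\},\tag{2}$$
$$\mathsf{Un}_d=T\sup\Big\{\frac{e^{-z^2/2}}{\sqrt n}:\ n\ge z^d\max\{1,TQ_n(z)\}\Big\},\qquad d\in\{1,2\}.\tag{3}$$
The suprema run over integers $n\ge1$ and reals $z\ge1$, with $\sup\emptyset=0$. We call a pair $(n,z)$ *feasible* if it satisfies the constraints. The pair $(T,1)$ shows that $\mathsf{Un}_d\ge\sqrt{T/e}$.

**Theorem 1 (Worst-case regret).** *Under Assumption 1, Algorithm 1 satisfies*
$$R_{\mathcal G}\asymp\sqrt{KT}+\mathsf{Ov}+\mathsf{Un}_2,\qquad R_{\mathcal S}\le C\big(\sqrt{KT}+\mathsf{Ov}+\mathsf{Un}_1\big),$$
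*with constants that depend only on $M$.*

*Both upper bounds hold for arbitrary real means if one adds $2\sum_i\Delta_i$ and drops the constraint $z^2\le n$ from (2).*

**Remark 1.** The theorem covers laws that depend on $K$. For example, Gaussian $\epsilon$-TS uses a standard Gaussian perturbation with probability $\epsilon$, and zero otherwise. So $M=3$ and $Q_n(z)=\epsilon\bar\Phi(z)$ for $z>0$.

The supremum in (3) is attained at $z=1$, up to constants. In (2), we have $\mathsf{Ov}\le T$ and $\mathsf{Ov}^2\le KT\sup_zz^2\min\{1,\epsilon K\bar\Phi(z)\}$. For large $\epsilon K$, the pair $n=\lfloor N\rfloor$, $z^2=\min\{n,\log(\epsilon K)\}$ matches these bounds. Thus, uniformly in $\epsilon\in(0,1]$,
$$R_{\mathcal G}\asymp\min\Big\{T,\ \sqrt{KT\log(e+\epsilon K)}+\sqrt{T/\epsilon}\Big\}.$$

### 4.2 Minimax optimality of clipped Thompson sampling

**Theorem 2 (Characterization).** *Clipped TS satisfies $\sup_{K,T}R_{\mathcal G}/\sqrt{KT}<\infty$ if and only if there are $c,C>0$ such that*

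- (i) $Q(z)\ge c\,\bar\Phi(z)^2$ *for all* $z\ge1$;
- (ii) $\log r-C\le g(r)^2\le Cr$ *for all* $r\ge1$.

*If (ii) holds and $Q(z)\ge c\,e^{-z^2}/z$ for all $z\ge1$, then $R_\mu(T)=O(\sqrt{KT}+\sum_i\Delta_i)$ on every 1-subGaussian instance.*

The first three rows of Table 1 follow, for both reward classes.

**Remark 2.** Here is the intuition for the square. After $n$ pulls, the best arm is $z$ standard errors too low with probability $\bar\Phi(z)$. It then needs roughly $T=n/Q(z)$ steps to recover. With a gap of $1/\sqrt n$, this costs $\sqrt T\,\bar\Phi(z)/\sqrt{Q(z)}$.

### 4.3 Regret of MOTS

**Theorem 3.** *For all fixed $\rho,\alpha>0$, MOTS satisfies*
$$R_{\mathcal G}\asymp\sqrt{KT}+\Big(\frac{T}{\sqrt{\log T}}\Big)^{1-1/\rho}+\sqrt{KT}\,\Big(\frac{T/K}{\log(T/K)}\Big)^{(1-\alpha)/2},$$
*with constants that depend only on $\rho$ and $\alpha$. The same holds when every arm has variance exactly one.*

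**Theorem 4.** *If $0<\rho\le1$ and $\alpha\ge2$, then on every 1-subGaussian instance MOTS satisfies*
$$\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac{\min\{2/\rho,\alpha\}}{\Delta_i}.$$

Together with Theorem 2, this shows that MOTS is both minimax and asymptotically optimal whenever $\min\{2/\rho,\alpha\}=2$. That includes the uninflated posterior, $\rho=1$ with $\alpha\ge2$. It also includes the setting $(\rho,\alpha)=(0.9999,2)$ used in the experiments of Jin et al. (2021).

## 5 Proof of Theorem 1

Constants $c,C$ depend only on $M$ and may change from line to line. We take $d=2$ for Gaussian rewards of variance at most one, and $d=1$ for 1-subGaussian rewards. The proof uses four lemmas, which are proved in Appendix B.

Draw all rewards in advance and call this table $\mathcal X$. Let $L(a)$ count the steps $K<t\le T$ at which $\max_j\theta_j(t)<a$. For an arm $i$ and $x>0$, put
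$$Y_s=\sqrt s(\mu_i-\hat\mu_{is}),\qquad y_s=Y_s-x\sqrt s,\qquad V_i(x)=\sum_{s=1}^T\Big(\frac1{Q_s(y_s)}-1\Big)\in[0,\infty].$$
The variable $V_i(x)$ depends only on the rewards of arm $i$.

**Lemma 1.** *For every arm $i$ and every $x>0$, $\ \mathbb E[L(\mu_i-x)\mid\mathcal X]\le V_i(x)$.*

Let $\mathcal I=\{s:y_s>0\}$, and let $k_s=\lceil y_s^2\rceil$ for $s\in\mathcal I$. For integers $j\ge0$ and $k\ge1$, define
$$H_{jk}=\#\{s\in\mathcal I\cap[e^j,e^{j+1}):k_s=k\},\qquad u_{jk}=xe^{j/2}\sqrt k.$$

**Lemma 2.** *We have*
$$\mathbb P(H_{jk}>0)\le C\sqrt k\,e^{-k/2-u_{jk}},\qquad\mathbb EH_{jk}\le Ce^jk^{(1-d)/2}e^{-k/2-u_{jk}},\tag{4}$$
$$\mathbb E\sum_{s\notin\mathcal I}\Big(\frac1{Q_s(y_s)}-1\Big)\le\frac C{x^2}.\tag{5}$$

The mean of $V_i(x)$ can be infinite, so we control its tail instead.

**Lemma 3.** *For $x>0$ and $0<v\le T$,*
$$\mathbb P(V_i(x)>v)\le\frac{C\,\mathsf{Un}_d}{x\sqrt{Tv}}.$$

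**Lemma 4.** *Let $S_s$ be a standard Gaussian random walk and let $\Lambda\ge1$. There is $c_\Lambda>0$ such that, for all $z\ge2\sqrt\Lambda$ and all integers $n\ge z^2$,*
$$\mathbb P\Big(\#\big\{s\in[n,3n]:S_s\ge(z+4/z)\sqrt s\big\}\ge\Lambda n/z^2\Big)\ge c_\Lambda\,ze^{-z^2/2}.$$

### 5.1 The upper bounds

Write $\theta^*_t=\theta_{A_t}(t)$. Call a step $t>K$ *high* if $\theta_t^*\ge\mu_1-\Delta_{A_t}/2$, and *low* otherwise. Let $I_1$ and $I_2$ be the expected regrets of the high and low steps. Then
$$R_\mu(T)=\sum_i\Delta_i+I_1+I_2.$$

**Bounding term $I_1$.** Put $\Gamma=\sqrt{KT}+\mathsf{Ov}$. Arms with $\Delta_i\le8\Gamma/T$ contribute at most $8\Gamma$ in total. For any other arm, set
$$n=\Big\lfloor\frac{4\Gamma}{K\Delta_i}\Big\rfloor+1,\qquad z=\frac{\Delta_i\sqrt n}4.$$
Then $n\le T/(2K)+1\le T/K$ and $z^2>\Delta_i\Gamma/(4K)>2$. Also $z^2\le n$ when $\Delta_i\le1$; this is the only place where (2) requires bounded means. Since $Kz\sqrt n>\Gamma$, the pair is not feasible in (2). Therefore $TQ_n(z)<n$.

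Suppose a high step pulls arm $i$ when it has $s$ pulls. Then $s<n$, or $\hat\mu_{is}\ge\mu_i+\Delta_i/4$, or else $s\ge n$ and the perturbation is at least $z$. The expected number of such steps is at most
$$n-1+\sum_{s\ge1}e^{-s\Delta_i^2/32}+TQ_n(z)\le2n-1+32/\Delta_i^2.$$
Multiplying by $\Delta_i$ gives at most $12\Gamma/K+\Delta_i$. Hence $I_1\le20\Gamma+\sum_i\Delta_i$.

**Bounding term $I_2$.** At a low step with $A_t\ne1$, we have $\Delta_2\le\Delta_{A_t}<2(\mu_1-\theta_t^*)$. Therefore
$$\Delta_{A_t}\le2\Delta_2\mathbf 1\{\theta_t^*<\mu_1-\Delta_2/2\}+2(\mu_2-\theta_t^*)^+.$$
Summing over $t$ gives
$$I_2\le2\Delta_2\,\mathbb EL(\mu_1-\Delta_2/2)+2\int_0^\infty\mathbb EL(\mu_2-x)\,dx.\tag{6}$$

Let $a_v=C\,\mathsf{Un}_d/\sqrt{Tv}$, with $C$ from Lemma 3. Lemmas 1 and 3 give
$$\mathbb EL(\mu_1-x)\le\mathbb E\min\{V_1(x),T\}\le\int_0^T\frac{a_v}x\,dv=\frac{2C\,\mathsf{Un}_d}x.$$
So the first term of (6) is $O(\mathsf{Un}_d)$.

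Integrating this bound over $x$ would lose a logarithm. However, an index below $\mu_2-x$ can win only if *both* of the two best arms are underestimated. Since $L(\mu_2-x)\le L(\mu_1-x)$, two applications of Lemma 1 give
$$\mathbb E[L(\mu_2-x)\mid\mathcal X]\le\min\{V_1(x),V_2(x),T\}.$$
The variables $V_1(x)$ and $V_2(x)$ are independent. By Lemma 3,
$$\int_0^\infty\mathbb EL(\mu_2-x)\,dx\le\int_0^T\!\!\int_0^\infty\min\Big\{1,\frac{a_v}x\Big\}^2dx\,dv=\int_0^T2a_v\,dv=4C\,\mathsf{Un}_d.$$

Thus $I_2=O(\mathsf{Un}_d)$. For means in $[0,1]$ we have $\sum_i\Delta_i\le K\le\sqrt{KT}$. All the upper bounds follow.

### 5.2 The lower bound

Every algorithm has regret at least $\sqrt{(K-1)T}/27$ on some unit-variance Gaussian instance with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 15.2). It remains to match the value of each feasible pair in (2) and (3).

**Matching $\mathsf{Ov}$.** Let $(n,z)$ be feasible in (2). If $n<16$, then $Kz\sqrt n\le16\sqrt{KT}$, so we may assume $n\ge16$. Put $n'=\lfloor n/16\rfloor\ge n/32$. Let arm 1 always pay $\Delta=z/\sqrt n\le1$, and let the other arms always pay $0$. Let $B_t$ count the suboptimal pulls up to step $t$.

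Suppose $t>T/2$ and $B_{t-1}\le(K-1)n'/2$. The set $\mathcal A$ of suboptimal arms with at most $n'$ pulls then has size at least $(K-1)/2$. Arm 1 has at least $T/2-1-T/32\ge n/4$ pulls.

Let $\overline W$ be the largest perturbation in $\mathcal A$, and let $W'$ be the perturbation of arm 1. If $\overline W\ge\max\{z,W'\}$, then some suboptimal index is at least $4\overline W/\sqrt n$, while $\theta_1(t)\le3\overline W/\sqrt n$. So a suboptimal arm is pulled.

We bound the probability of this event. Since $|\mathcal A|n\le T$,
$$\mathbb P(\overline W\ge z)\ge1-(1-n/T)^{|\mathcal A|}\ge|\mathcal A|n/(2T).$$
By Assumption 1(a), $\overline W^+$ stochastically dominates the independent variable $W'^+$. Hence $\mathbb P(\overline W^+\ge W'^+)\ge1/2$, and conditioning on $\overline W\ge z$ can only increase this probability. A suboptimal arm is therefore pulled with conditional probability at least $(K-1)n/(8T)$.

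If $\mathbb P(B_T\le(K-1)n'/2)\ge1/2$, summing over $t>T/2$ gives $\mathbb EB_T\ge(K-1)n/32$. Otherwise $\mathbb EB_T\ge(K-1)n'/4$. In both cases the regret is at least $Kz\sqrt n/256$.

**Matching $\mathsf{Un}_2$.** Let $(n,z)$ be feasible in (3), and let $z_0\ge2$ be a constant chosen below. If $z<z_0$, the pair $(\lceil z_0^2n\rceil,z_0)$ is feasible, and its value is smaller by at most a constant factor. If $n>T/6$, the value is at most $\sqrt{6T}$. So we may assume $z\ge z_0$ and $n\le T/6$.

Put $\ell=n/z^2$ and $\Delta=1/(z\sqrt n)$. Let arm 1 have law $\mathcal N(\Delta,1)$, and let the other arms always pay $0$. By (1),
$$V_2(x)\le C/x^2\qquad\text{for }x=\Delta\text{ and for }x=x':=z/(2\sqrt{3n}).\tag{7}$$

Call $s\in[n,3n]$ a *barrier* if $\sqrt s(\Delta-\hat\mu_{1s})\ge z+4/z$. When the pull count of arm 1 is a barrier $s$ and its perturbation is $W$,
$$\theta_1(t)<-\Delta+(W-z)/\sqrt s.$$
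Given $\mathcal X$, we bound the expected number of pulls of arm 1 made from barriers.

Pulls with $W\ge z$ have expected number at most $TQ_n(z)\le\ell$. A pull with $W<z$ requires all indices to lie below $-\Delta$, which is impossible if the perturbations are nonnegative. In the fourth-moment case of Assumption 1(b), we split these pulls in two.

- If $W<z/2$, all indices lie below $-x'$. By Lemma 1 and (7), such pulls have expected number at most $V_2(x')\le C\ell$.
- For $z/2\le W<z$, let $q_t$ be the conditional probability that all other indices lie below $-\Delta$. Such a pull has conditional probability at most $16Mz^{-4}q_t$. At the same step, all $K$ indices lie below $-\Delta$ with conditional probability at least $(1-Q_n(z))q_t\ge q_t/2$. By Lemma 1 and (7), such pulls have expected number at most $32Mz^{-4}V_2(\Delta)\le C\ell$.

The total is at most $C_1\ell$, where $C_1\ge1$ does not depend on $z_0$. Choose $\Lambda=2C_1$ and $z_0=2\sqrt\Lambda$.

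By Lemma 4, there are at least $\Lambda\ell$ barriers with probability at least $cze^{-z^2/2}$. Given any such table $\mathcal X$, Markov's inequality shows that, with probability at least $1/2$, some barrier is never passed. In that case $T_1(T)\le3n\le T/2$. Hence
$$R_\mu(T)\ge c\,T\Delta\,ze^{-z^2/2}=c\,Te^{-z^2/2}/\sqrt n.\qquad\blacksquare$$

## 6 Conclusion and Future Work

Two explicit quantities determine the worst-case regret of a perturbed index algorithm. For MOTS, they show that minimax optimality needs exactly half the posterior variance and half the usual exploration constant $\alpha=2$.

Three questions remain. For general subGaussian rewards, the necessary tail $e^{-z^2}/z^2$ and the sufficient tail $e^{-z^2}/z$ differ by a factor $z$; this gap does not affect Table 1. The lower bound of Theorem 1 uses noiseless arms, and we have transferred it to equal variances only for MOTS. Finally, our formula does not cover perturbation laws that depend on the current step.

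## Appendix A Proofs of Theorems

### A.1 Proof of Theorem 2

Constants may now depend on $Z$ and $g$.

*Sufficiency.* Assume (ii), and assume $Q(z)\ge cz^{-d}e^{-z^2}$ for $z\ge1$. For $d=2$ this is (i).

A pair with $n\le N$ and $TQ_n(z)\ge n$ has $z\le g(N/n)\le\sqrt{CN/n}$. So $\mathsf{Ov}\le\sqrt{CKT}$, even without the constraint $z^2\le n$.

Now let $(n,z)$ be feasible in (3). If $z\le g(N/n)$, then $n\ge z^dTQ(z)\ge cTe^{-z^2}$. If $z>g(N/n)$, then $e^{-z^2}\le e^Cn/N$; this follows from (ii) when $n\le N$ and is trivial otherwise. In both cases $Te^{-z^2/2}/\sqrt n=O(\sqrt{KT})$. Theorem 1 gives both upper bounds.

*Necessity.* By Theorem 1, $\mathsf{Ov}+\mathsf{Un}_2\le A\sqrt{KT}$ for some $A$ and all $K,T$.

Fix $z\ge1$, and take $K=2$ and $n=\lceil z^2\max\{1,TQ(z)\}\rceil$. This pair is feasible in (3), so
$$e^{-z^2}\le4A^2z^2\max\{1/T,Q(z)\}.$$
Letting $T\to\infty$ proves (i). In particular, $Q(z)>0$.

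Next fix an integer $r\ge1$ and a real $z\ge1$. Choose integers $n\ge\max\{2,z^2\}$ and $K\ge\max\{2,1/Q(z)\}$, and put $T=Knr$.

- If $z\le g(r)$, the pair $(n,z)$ is feasible in (2). This gives $z\le A\sqrt r$.
- If $z>g(r)$, the pair is feasible in (3). This gives $z^2\ge\log r-2\log A$.

These prove (ii) for integer $r$. Monotonicity of $g$ extends it to real $r$. $\blacksquare$

### A.2 Proof of Theorem 3

Constants may now depend on $\rho$ and $\alpha$. As in A.1, $\mathsf{Ov}=O(\sqrt{KT})$.

A pair is feasible for $\mathsf{Un}_2$ exactly when $n\ge z^2$ and either $n\ge z^2TQ(z)$ or $n>Ne^{-z^2/\alpha}$. Here $Q(z)\asymp e^{-\rho z^2/2}/z$. Taking the least feasible $n$ gives
$$\mathsf{Un}_2\asymp\sup_{z\ge1}\min\{f_0,f_1\}+\sup_{z\ge1}\min\{f_0,f_2\},$$
where
$$f_0=\frac Tze^{-z^2/2},\qquad f_1=\sqrt{\frac Tz}\,e^{(\rho-2)z^2/4},\qquad f_2=\sqrt{KT}\,e^{(1/\alpha-1)z^2/2}.$$
If $\rho\le2$, the first supremum and the second term of the theorem are both at most $\sqrt T$. If $\alpha\ge1$, the second supremum and the third term are both at most $\sqrt{KT}$.

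In the remaining cases, $f_0$ decreases and the other function increases up to a constant factor. So each supremum has the order of the value at the crossing point.

- For $\rho>2$, the crossing is at $ze^{\rho z^2/2}=T$. There $z^2\asymp\log T$ and $f_0=(T/z)^{1-1/\rho}$.
- For $\alpha<1$, it is at $z^2e^{z^2/\alpha}=N$. There $z^2\asymp\log N$ and $f_0=\sqrt{KT}(N/z^2)^{(1-\alpha)/2}$.

If a crossing lies below $1$, then $T$ or $N$, respectively, is bounded, and the terms concerned are $O(\sqrt{KT})$. Theorem 1 now gives the formula.

*Unit variances.* Only the lower bound by $\mathsf{Un}_2$ needs an argument. Give the suboptimal arms in Section 5.2 the law $\mathcal N(0,1)$. MOTS falls under the fourth-moment case, in which these arms entered the proof only through (7).

We claim that, for some constants $D$ and $C$,
$$\mathbb P(V_2(x)>C/x^2)\le1/4\qquad\text{whenever }x^2\ge D/N.$$
Suppose this holds and $\Delta^2\ge D/N$. Since $x'\ge\Delta$, the bounds (7) hold with probability at least $1/2$, independently of arm 1. The proof then loses only a factor $2$. If instead $\Delta^2<D/N$, the value $T\Delta ze^{-z^2/2}$ of the pair is already $O(\sqrt{KT})$.

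To prove the claim, put $\eta=\min\{\alpha,1/(2\rho)\}$. By (4), the probability that some $s\in\mathcal I$ has $x^2s>De^{-k_s/\eta}$ is at most
$$C\sum_{k\ge1}\sqrt k\,e^{-k/2}\sum_{l\ge0}\exp\Big(-\sqrt{De^{\,l-1-k/\eta}}\Big).$$
For $D\ge1$ the inner sum is $O(k)$. By dominated convergence, the whole expression is below $1/8$ for large $D$.

Outside this event, each $s\in\mathcal I$ has $s\le D/x^2$ and $k_s\le\eta\log(D/(x^2s))\le\alpha\log(N/s)$. So clipping does not affect $Q_s(y_s)$, and
$$Q_s(y_s)\ge ce^{-\rho k_s}\ge c\sqrt{x^2s/D}.$$
These values of $s$ contribute at most $CD/x^2$ to $V_2(x)$. Markov's inequality and (5) bound the rest by $C/x^2$ with probability at least $7/8$. $\blacksquare$

### A.3 Proof of Theorem 4

Fix $x>0$ smaller than half of every positive gap, and apply the notation of Section 5 to arm 1. Let $\mathcal B$ be the event that $y_s>g(N/s)$ for some $s$. Since $\alpha\ge2$,
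$$T\,\mathbb P(\mathcal B)\le T\sum_{s\ge1}\frac sNe^{-x^2s/2}=K\sum_{s\ge1}se^{-x^2s/2}.$$
Outside $\mathcal B$, each $s\in\mathcal I$ has $Q_s(y_s)\ge\bar\Phi(\sqrt{k_s})\ge ck_s^{-1/2}e^{-k_s/2}$, because $\rho\le1$. Lemma 2 gives
$$\mathbb E[V_1(x)\mathbf 1_{\mathcal B^c}]\le\frac C{x^2}+C\sum_{j,k}e^j\sqrt k\,\exp\big(-xe^{j/2}\sqrt k\big)<\infty.$$
By Lemma 1, $\mathbb EL(\mu_1-x)$ is therefore bounded in $T$.

For a suboptimal arm $i$, let $n$ be the least integer for which $z=(\Delta_i-2x)\sqrt n$ satisfies $z^2>\min\{2/\rho,\alpha\}\log T$. Then $Q_n(z)\le1/T$. A pull of arm $i$ from a count $s\ge n$, with index at least $\mu_1-x$, requires either $\hat\mu_{is}\ge\mu_i+x$ or a perturbation of at least $z$. Hence
$$\mathbb ET_i(T)\le n+2/x^2+1+\mathbb EL(\mu_1-x).$$
Divide by $\log T$, let $T\to\infty$, and then let $x\to0$. $\blacksquare$

## Appendix B Proof of Supporting Lemmas

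### B.1 Proof of Lemma 1

We may assume $V_i(x)<\infty$. Condition on $\mathcal X$ and on the history before step $t$, and let $s=T_i(t-1)$. Then $\theta_i(t)\ge\mu_i-x$ with probability $p=Q_s(y_s)>0$. Let $q$ be the probability that all other indices lie below $\mu_i-x$.

The step is counted by $L(\mu_i-x)$ with probability $(1-p)q$, while $A_t=i$ with probability at least $pq$. So the first probability is at most $1/p-1$ times the second. Sum over $t$, and note that arm $i$ is pulled at most once from each count $s$. $\blacksquare$

### B.2 Proof of Lemma 2

We first show that, for real $n\ge1$ and $w>0$,
$$\mathbb P(\exists s\in[n,en]:Y_s\ge w)\le\sqrt e\,(1+w)e^{-w^2/2}.\tag{8}$$
Cover $[\sqrt n,\sqrt{en}]$ by $\lceil w\rceil$ intervals $[r,r+\sqrt n/w]$ with $r\ge\sqrt n$. For one such interval, put $\lambda=w/r$ and $S_s=\sqrt sY_s$. If $\sqrt s$ lies in the interval and $Y_s\ge w$, then
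$$\lambda S_s-\frac{\lambda^2s}2\ge\frac{w^2}2-\frac{w^2}2\Big(\frac{\sqrt s}r-1\Big)^2\ge\frac{w^2-1}2.$$
Ville's inequality for the supermartingale $e^{\lambda S_s-\lambda^2s/2}$ and a union bound give (8).

Now put $h=xe^{j/2}$. Any $s$ counted by $H_{jk}$ has $Y_s\ge w:=\sqrt{k-1}+h$. Moreover,
$$\sqrt k\le1+w\le2\sqrt k(1+h),\qquad\frac{w^2}2\ge\frac{k-1}2+u_{jk}-h+\frac{h^2}2.$$
Since $(1+h)e^{h-h^2/2}$ is bounded, (8) gives the first bound in (4). For the second, sum $\mathbb P(Y_s\ge w)\le(1+w)^{1-d}e^{-w^2/2}$ over at most $e^{j+1}$ values of $s$.

Finally, for $s\notin\mathcal I$,
$$\frac1{Q_s(y_s)}-1\le M\mathbf 1\{Y_s>x\sqrt s/2\}+\frac1{Q_s(-x\sqrt s/2)}-1.$$
Then (5) follows from (1) and $\sum_{s\ge1}e^{-x^2s/8}\le8/x^2$. $\blacksquare$

### B.3 Proof of Lemma 3

For $s\in\mathcal I$, put $m_s=\max\{s,k_s^{d/2}\}\,e^{k_s}$. We first prove that, for every $m>0$,
$$\mathbb P(\exists s\in\mathcal I:m_s\ge m)\le\frac C{x\sqrt m},\qquad\mathbb E\sum_{s\in\mathcal I,\ m_s<m}k_s^{d/2}e^{k_s}\le\frac{C\sqrt m}x.\tag{9}$$

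With $\psi_{jk}=u_{jk}e^{-u_{jk}}$, the bounds (4) read
$$\mathbb P(H_{jk}>0)\le\frac Cx\psi_{jk}\,e^{-(j+k)/2},\qquad k^{d/2}e^k\,\mathbb EH_{jk}\le\frac Cx\psi_{jk}\,e^{(j+k)/2}.\tag{10}$$
The sum of $ue^{-u}$ over a positive sequence whose successive ratios are at most $\sqrt{2/e}$ is bounded by an absolute constant. Here
$$\frac{u_{j-1,k+1}}{u_{jk}}=\sqrt{\frac{k+1}{ek}}\le\sqrt{\frac2e},\qquad\frac{u_{j-1,k}}{u_{jk}}=e^{-1/2}.$$
So $\sum\psi_{jk}\le C$ along each diagonal $j+k=r$, and also for each fixed $k$.

Consider an $s$ counted by $H_{jk}$. If $m_s<m$, then $e^{j+k}<m$. Summing the second bound of (10) over these diagonals proves the second part of (9). If $m_s\ge m$, one of two cases holds.

- If $e^{j+k+1}>m$, we sum the first bound of (10) over these diagonals and obtain $C/(x\sqrt m)$.
- Otherwise $e^j\le k^{d/2}$ and $k^{d/2}e^k\ge m$. The second bound of (10) gives $\mathbb EH_{jk}\le(C/x)\psi_{jk}(k^{d/2}e^k)^{-1/2}$. Summing over $j$ and then over $k$ again gives $C/(x\sqrt m)$.

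This proves (9).

Now let $b=\mathsf{Un}_d/T$ and $m=v/(4b^2T)$. Then $m\le1/(4b^2)$, and $m\le v$ because $b^2T\ge1/e$. The lemma asserts that $\mathbb P(V_i(x)>v)\le C/(x\sqrt m)$.

Take $s\in\mathcal I$ with $m_s<m$, and write $k=k_s$. Then
$$a:=e^{-k}/(4b^2)>\max\{s,k^{d/2}\}\ge1.$$
For $n=\lceil a\rceil\le2a$ we have $e^{-k/2}/\sqrt n>b$, so $(n,\sqrt k)$ is not feasible in (3). Since $n\ge k^{d/2}$, this forces $n<k^{d/2}TQ_n(\sqrt k)$. Using $s\le n$, $y_s\le\sqrt k$ and Assumption 1(a), we obtain
$$\frac1{Q_s(y_s)}\le\frac1{Q_n(\sqrt k)}\le\frac{k^{d/2}T}a=\frac vm\,k^{d/2}e^k.$$

By (9) and Markov's inequality, the part of $V_i(x)$ indexed by $\mathcal I$ exceeds $v/2$ with probability at most $C/(x\sqrt m)$. By (5), the remaining part exceeds $v/2$ with probability at most
$$\min\Big\{1,\frac C{x^2v}\Big\}\le\frac{\sqrt C}{x\sqrt v}\le\frac{\sqrt C}{x\sqrt m}.\qquad\blacksquare$$

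### B.4 Proof of Lemma 4

Put $\ell=n/z^2\ge1$, $w'=z+4/z\le2z$, $w=w'+4\Lambda/z$ and $Y_s=S_s/\sqrt s$. Let $H=\#\{s\in[n,2n]:Y_s\ge w\}$, so that $\mathbb EH\ge n\bar\Phi(w)$.

For $n\le s<s'\le2n$, the correlation $r=\sqrt{s/s'}$ of $Y_s$ and $Y_{s'}$ satisfies $1-r\ge(s'-s)/(4n)$. Considering the sum $Y_s+Y_{s'}$ gives
$$\mathbb P(Y_s\ge w,\ Y_{s'}\ge w)\le\bar\Phi\Big(w\sqrt{\tfrac2{1+r}}\Big)\le\bar\Phi(w)e^{-w^2(1-r)/4}\le\bar\Phi(w)e^{-(s'-s)/(16\ell)}.$$
Hence $\mathbb EH^2\le33\ell\,\mathbb EH$. By the Cauchy–Schwarz inequality,
$$\mathbb P(H>0)\ge z^2\bar\Phi(w)/33\ge2c_\Lambda\,ze^{-z^2/2}$$
for some $c_\Lambda>0$.

On the event $H>0$, let $\sigma\le2n$ be the first time counted by $H$. Put $J=\lceil\Lambda\ell\rceil\le2\Lambda\ell\le n$. By the strong Markov property and Kolmogorov's inequality, with conditional probability at least $1/2$ we have $S_{\sigma+j}\ge S_\sigma-2\Lambda\sqrt\ell$ for all $j\le J$. In that case, for $1\le j\le J$,
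$$S_{\sigma+j}\ge w'\sqrt\sigma+2\Lambda\sqrt\ell\ge w'\sqrt\sigma+\frac{w'J}{2\sqrt n}\ge w'\sqrt{\sigma+j}.$$
These $J\ge\Lambda\ell$ times all lie in $[n,3n]$. $\blacksquare$
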